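# A Critical Bandwidth for Derivative-Free Space-Filling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free algorithm of Rhee, Zhou and Qiu spreads $N$ design points over the output manifold of an $m$-parameter model by alternating $k$-nearest-neighbor resampling with a kernel perturbation of bandwidth $h$. Its analysis lets $k$ grow as a power of $N$ and requires a large bandwidth. We show how far the bandwidth can be reduced in that regime. For smooth embeddings, smooth positive densities, standard polynomial kernels and $h=\tau(k/N)^{1/m}$, we identify an explicit growth factor $\Lambda$. If $\Lambda<1$, the expected Kantorovich–Rubinstein error stays polynomially small for polynomially many iterations. If $\Lambda>1$ and the local growth factor is not constant, the algorithm amplifies its own sampling noise, and after about $\log k/(2\log\Lambda)$ iterations the error is at least of order $(\log N)^{-m-1}$. For every $m\ge2$ and every mixing weight, we construct models on which this error is bounded away from zero for all $\tau$ below the critical value, which can be arbitrarily large. Thus the algorithm can be inconsistent even though $Nh^m\to\infty$ and every fixed iteration is consistent.

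## 1 Introduction

Design points that are evenly spread over the parameters of a nonlinear model can be very unevenly spread over its outputs. Rhee, Zhou and Qiu (2017), referred to below as RZQ, proposed to correct this iteratively. Points with isolated outputs are duplicated, points with crowded outputs are discarded, and the survivors are perturbed by a kernel of bandwidth $h$. When derivatives are unavailable, their Algorithm 1 measures isolation by the distance to the $k$th nearest output.

The typical size of this distance is
$$r=(k/N)^{1/m}.$$
RZQ support the consistency of Algorithm 1 by a one-step estimate, their Lemma 3, with $k\approx N^{(m+2)/(2m+2)}$. That estimate gives a contraction only when $h$ is large compared with $r^{1/(m+2)}$. They regard their analysis as conservative, but they also report that too small a bandwidth can make the points cluster and leave the target. They defer the choice of $h$ to later study.

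One might expect the usual condition for kernel estimation, $Nh^m\to\infty$, to suffice. A simple calculation shows the obstacle. Take the identity model in one dimension with a uniform target. Suppose that the current density is $1+\epsilon\cos\omega x$ and the neighbor distance is about $R$. The neighbor count sees the average of this density over $[x-R,x+R]$, and resampling divides by that average. To first order, the ripple is multiplied by
$$1-\frac{\sin\omega R}{\omega R},$$
which is about $1.22$ when $\omega R\approx4.49$. At this wavelength a window centered on a crest contains two troughs. The crest therefore looks underpopulated and receives more points. Unless the perturbation damps the ripple, it grows geometrically.

This does not yet imply a bad design, since a ripple of wavelength $r$ changes the Kantorovich–Rubinstein distance by only $O(r)$. Our main observation is that the second-order error of the nearest-neighbor weights is positive at every amplified frequency. A region in which ripples have grown is mistaken for a region of larger volume, and it draws points from the rest of the manifold. We prove that sampling noise sets off this process at a deterministic time of order $\log N$. We also prove stability on the other side of the same threshold.

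Clustering caused by a competition kernel with negative Fourier coefficients is well known in population dynamics; see López and Hernández-García (2004) and Pigolotti et al. (2007). Rigorous results on the growth of patterns from particle noise include De Masi et al. (1996) and Capanna and Soprano-Loto (2017), for spin systems. Following a linear instability up to a small fixed amplitude, around an approximate solution of high order, is the method of Guo and Strauss (1995) and Grenier (2000). We use these ideas. Our contribution is the threshold for nearest-neighbor resampling, the sign of its second-order bias, and the resulting lower bound for the $N$-point algorithm.

Later work on related design and sampling problems addresses other questions. Wang et al. (2023) fill output spaces by adding points sequentially. Coste and Goldman (2026) study the Wasserstein error of importance sampling with exact weights. Braun et al. (2026) use nearest-neighbor resampling on manifolds and prove convergence in a mean-field setting. We know of no earlier result showing that, for growing $k$, iteration destroys the consistency of the RZQ algorithm.

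Section 2 describes the algorithm and defines the growth factor. Section 3 states the results, Section 4 proves them, and Section 5 gives examples. The nearest-neighbor estimates are proved in the Appendix.

## 2 Mathematical Formulation and Algorithm Description

### 2.1 Mathematical Formulation

Let $\mathcal P=[0,1]^m$, $f:\mathcal P\to\mathbb R^d$ and $\mathcal M=f(\mathcal P)$. Write $G=Df^TDf$ and $J=\sqrt{\det G}$. The target has probability density $\mu$ with respect to the Hausdorff measure on $\mathcal M$. For one-to-one $f$, the area formula identifies it with the distribution $\xi$ on $\mathcal P$ that has density
$$\rho=(\mu\circ f)\,J.$$

We write $\nu\chi=\int\chi\,d\nu$ and measure error by
$$\mathcal W_1(\nu,\xi)=\sup\{\nu\chi-\xi\chi:\ \|\chi\|_{\rm Lip}\le1\}.$$
Our models are bi-Lipschitz, so all bounds also hold for the image measures on $\mathcal M$. The volume of a set $U$ is $|U|$, and that of the unit ball is $\Gamma_m$. Put
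$$D(x,R)=\{y\in\mathcal P:\ |f(y)-f(x)|\le R\}.$$

### 2.2 Algorithm Description

Fix an initial density $p_0$, a mixing weight $q\in(0,1)$, a truncation level $b$ and a kernel $\zeta$. Let $\zeta_h=h^{-m}\zeta(\cdot/h)$. Let $\tilde\zeta_h(x;y)$ be the sum of $\zeta_h(x-y')$ as $y'$ ranges over $y$ and its mirror images under reflections in the faces of $\mathcal P$. Iteration $j=0,1,\dots$ of Algorithm 1 of RZQ is as follows.

1. Draw $X_1,\dots,X_N$ independently from $p_j$.
2. Let $\hat R_j(x)$ be the least $R$ for which $D(x,R)$ contains at least $k$ of these points.
3. Resample $N$ points independently, choosing $X_i$ with probability proportional to $\mu(f(X_i))\hat R_j(X_i)^m$. Their empirical distribution is $\hat\xi^{[j]}$.
4. Let $p_{j+1}$ be the density proportional to $\min\{b,\ q+(1-q)\int\tilde\zeta_h(\cdot\,;y)\,\hat\xi^{[j]}(dy)\}$.

As in the analysis of RZQ, we compare $\hat\xi^{[j]}$ with $\xi$.

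When the algorithm works as intended, $p_j$ is close to
$$p_*=q+(1-q)\rho\qquad(j\ge1).$$
The fraction of this density that comes from resampled points is $a=(1-q)\rho/p_*<1$. If the sampling density is $p$, the $k$ neighbors of $x$ approximately fill the ellipsoid $x+rE[p](x)B(0,1)$, where
$$E[p]=\Big(\frac{J}{\Gamma_m p}\Big)^{1/m}G^{-1/2}.$$
We abbreviate $E[p_*](x)$ to $E_x$.

Let $\mathsf B(u)$ and $\mathsf S(u)$ be the averages of $y\mapsto\cos(u\cdot y)$ over the unit ball and the unit sphere. In terms of the Bessel function $\mathcal J_\gamma$,
$$\mathsf B(u)=\Omega_{m/2}(|u|),\qquad \Omega_\gamma(s)=\Gamma(\gamma+1)(2/s)^\gamma\mathcal J_\gamma(s).$$
Put $\beta_m=-\min\mathsf B>0$ and $\hat\zeta(\omega)=\int\zeta(y)\cos(\omega\cdot y)\,dy$. The calculation of Section 1 suggests that one iteration multiplies a ripple of frequency $\omega/r$ near $x$ by
$$\mathsf A_x(\omega)=a(x)\,\hat\zeta(\tau\omega)\,\big(1-\mathsf B(E_x\omega)\big),\qquad \tau=h/r. \tag{2.1}$$
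The local and global *growth factors* are
$$\Lambda(x)=\max_\omega|\mathsf A_x(\omega)|,\qquad \Lambda=\max_{x\in\mathcal P}\Lambda(x).$$

## 3 Consistency and Divergence Analysis

The following assumptions are in force throughout.

- **B1.** The map $f$ is $C^\infty$ and one-to-one, and $Df$ has rank $m$ on $\mathcal P$. The densities $\rho$ and $p_0$ are $C^\infty$ and positive on $\mathcal P$.
- **B2.** The kernel is the density proportional to $(1-|x|^2)_+^\kappa$, for some $\kappa\ge2$. This includes the biweight and triweight kernels.
- **B3.** We have $k=\lceil N^\alpha\rceil$ and $h=\tau r$, with $\alpha\in(0,1)$ and $\tau>0$ fixed. Also $b_0\le b\le\infty$, where $b_0$ is a sufficiently large constant independent of $N$.

Constants may depend on all the fixed data, but not on $N$ or $j$. All bounds are asserted for sufficiently large $N$.

**Proposition 1.** *If $\max\rho\le q/((1-q)\beta_m)$, then $\Lambda<1$ for every $\tau>0$. Otherwise there is $\tau_c\in(0,\infty)$ such that $\Lambda>1$ for $\tau<\tau_c$ and $\Lambda<1$ for $\tau>\tau_c$.*

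**Theorem 1.** *Assume B1–B3.*

*(i) Let $\lambda\ge1$ and $\lambda>\Lambda$. For every $j\ge0$,*
$$\mathbf E\,\mathcal W_1(\hat\xi^{[j]},\xi)\le C\Big((j+1)r+\lambda^j\sqrt{\frac{\log N}{k}}\Big).$$
*In particular, one may take $\lambda=1$ when $\Lambda<1$.*

*(ii) Suppose that $\Lambda>1$ and that $x\mapsto\Lambda(x)$ is not constant. There are deterministic integers*
$$j_N=\frac{\log k}{2\log\Lambda}+O(\log\log N) \tag{3.1}$$
*such that*
$$\mathbf E\,\mathcal W_1(\hat\xi^{[j_N]},\xi)\ge c\,(\log N)^{-m-1}.$$

The logarithmic factor allows for the fastest growth to occur at a single point. It disappears for the following models, which merely stretch one coordinate.

**Theorem 2.** *Fix $m\ge2$, $q\in(0,1)$ and a kernel satisfying B2. Let $\rho$ be a smooth, positive, nonconstant probability density on $[0,1]$ that attains its maximum on an interval, with $\max\rho>q/((1-q)\beta_m)$. For $L>1/\min\rho$, let*
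$$f(x)=\Big(L\int_0^{x_1}\rho(s)\,ds,\ x_2,\dots,x_m\Big),$$
*and let the target be uniform on the box $\mathcal M$. For every $\tau<\tau_c$, every $\alpha$ and $b$ as in B3, and every smooth positive $p_0$, there are deterministic $j_N$ satisfying (3.1) such that*
$$\liminf_{N\to\infty}\mathbf E\,\mathcal W_1(\hat\xi^{[j_N]},\xi)>0.$$
*Moreover, $\tau_c\to\infty$ as $L\to\infty$.*

The proofs are in Section 4. We first discuss what the results say.

With the choice of $k$ in RZQ, part (i) gives error $O((j+1)N^{-1/(2m+2)})$ when $\Lambda<1$. For logarithmically many iterations this recovers the rate in their Lemma 3. It does so, for smooth models, with a bandwidth of order $r$ in place of $r^{1/(m+2)}$.

Theorem 2 shows where this improvement ends. On its models the algorithm is consistent along every sequence $j=o(1/r)$ if $\tau>\tau_c$, and inconsistent along a logarithmic sequence if $\tau<\tau_c$. Since $\tau_c$ is unbounded over models, no rule $h=\tau r$ with a model-independent $\tau$ guarantees consistency when $m\ge2$.

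The time (3.1) is sharp to leading order. By part (i), the error is polynomially small for $j\le(1-\epsilon)j_N$, for every fixed $\epsilon>0$. Hence the algorithm first produces a good design and then spoils it.

We do not describe the designs after time $j_N$, and we do not treat fixed $k$ or $h/r\to0$. The results contradict neither Lemma 3 of RZQ, which gives no contraction at these bandwidths, nor their Theorem 1, which concerns exact Jacobian weights.

## 4 Proofs

Put
$$\ell=\log N,\qquad \delta=\sqrt{\ell/k},\qquad \varepsilon=\sqrt{r+\delta}.$$
Then $\varepsilon\le N^{-c}$, and $\ell^C(r+\delta)\le\varepsilon$ for every fixed $C$ and large $N$. The amplification of white noise over $n$ iterations is measured by
$$s_n(x)^2=(2\pi)^{-m}\int\mathsf A_x(\omega)^{2n}\,d\omega\quad(n\ge1),\qquad s_0(x)=1,\qquad \bar s_n=\max_x s_n(x).$$
Both lower bounds follow from one proposition.

**Proposition 2.** *Suppose that $\Lambda>1$ and that $\Lambda(\cdot)$ is not constant. Suppose that, for all large $t$, there is a ball in $\mathcal P$ of radius $l_t\ge c/t$ on which $s_t(x)\ge c\,\bar s_t$. Then there are deterministic $t=j_N$ satisfying (3.1) such that*
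$$\mathbf E\,\mathcal W_1(\hat\xi^{[t]},\xi)\ge c'\,l_t^{\,m+1}.$$

We first describe one iteration. We then follow the noise until its amplitude reaches a small constant, and compute the bias at that time.

### 4.1 One iteration

For a positive function $p$, define $R[p](x)$ by $\int_{D(x,R[p](x))}p=r^m$. Set
$$W[p]=\Gamma_m(\mu\circ f)\frac{R[p]^m}{r^m},\qquad w[p]=\frac{p\,W[p]}{\rho},\qquad T_Zp=q+\frac{1-q}{Z}\,\zeta_h*(\rho\,w[p]).$$
Exact importance weights would give $w=1$. Away from the boundary, $T_Z$ is an iteration without noise and with normalizing constant $Z$.

Define $\hat W_j$ like $W$, with $\hat R_j$ in place of $R[p]$. Let $P_j=p_j\,dx$, and let $\hat P_j$ be the empirical distribution in step 1. Put
$$\nu_j=\hat W_j\hat P_j,\qquad Z_j=\nu_j(\mathcal P),\qquad \Delta_j=\hat P_j-P_j,\qquad \Delta_j'=\hat\xi^{[j]}-\nu_j/Z_j.$$
Each of $\Delta_0,\Delta_0',\Delta_1,\Delta'_1,\dots$ is centered given the preceding draws.

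For a positive definite matrix $E$, let $\mathcal B_E\phi(y)$ and $\mathcal S_E\phi(y)$ be the averages of $\phi(y+rEu)$ over $|u|\le1$ and over $|u|=1$. These are convolution operators, so they also act on measures. Define
$$A_x\phi=a(x)\,\zeta_h*(\phi-\mathcal B_{E_x}\phi),\qquad Q_E(\phi)=\mathcal B_E\phi\cdot(\mathcal S_E\phi-\phi).$$
The coefficients of $A_x$ are frozen at $x$, and its symbol at frequency $\omega/r$ is $\mathsf A_x(\omega)$. With $p_0^\circ=p_0$ and $p_j^\circ=p_*$ for $j\ge1$, the linearized noise is
$$\mathcal N_j^x=a(x)\,\zeta_h*\Big(\frac{\Delta_j-\mathcal B_{E[p_j^\circ](x)}\Delta_j}{p_j^\circ(x)}+\frac{\Delta_j'}{\rho(x)}\Big).$$

Fix $C_1$ so large that the local operations above, and the construction in Lemma 1, have range at most $C_1r$. Let $\mathcal P_j$ consist of the points of $\mathcal P$ at distance at least $C_1(j+1)r$ from its boundary. We use the norms
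$$\|\phi\|_U=\sup_U\big(|\phi|+r|\nabla\phi|\big),\qquad [\phi]_y=\|\phi\|_{B(y,C_1r)},\qquad \|\chi\|_{\rm BL}=\|\chi\|_\infty+\|\chi\|_{\rm Lip}.$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *(i) Given numbers $Z_j\in[c,C]$, there are functions $\bar p_j$ on $\mathcal P_0$, uniformly bounded above and away from zero, such that $\bar p_0=p_0$, $|\nabla\bar p_j|\le C$, and*
$$\bar p_{j+1}=q+(1-q)\rho/Z_j+O(r),\qquad \|\bar p_{j+1}-T_{Z_j}\bar p_j\|_{\mathcal P_1}\le C/N.$$

*(ii) Suppose that $\bar p$ and $p=\bar p(1+\phi)$ lie between positive constants, $|\nabla\bar p|\le C$, $x\in\mathcal P_1$ and $[\phi]_x\le C$. Then $w[\bar p](x)=1+O(r)$ and, with $E=E[\bar p](x)$,*
$$w[p](x)-w[\bar p](x)=(\phi-\mathcal B_E\phi)(x)+Q_E(\phi)(x)+O\big([\phi]_x^3+r[\phi]_x\big).$$

**Lemma 2.** *Always $Z_j\le C$. On an event $\mathcal G$ of probability at least $1-N^{-5}$, the following hold for all $j\le N$.*

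*(i) The truncation at $b$ is inactive, $p_j\ge c$, $\|p_j\|_{\mathcal P}\le C$, $Z_j\ge c$, and $\nu_j(B(y,r))\le Cr^m$ for all $y$.*

*(ii) We have $\|p_{j+1}-T_{Z_j}p_j\|_{\mathcal P_0}\le C\delta$. For every Lipschitz $\chi$,*
$$\Big|\nu_j\chi-\int\chi\rho\,w[p_j]\Big|+|\Delta_j'\chi|\le C(r+\delta)\|\chi\|_{\rm BL}.$$

*(iii) Suppose that $|p_j-p_j^\circ|\le\varepsilon$ on $\mathcal P_j$ and $|Z_j-1|\le\varepsilon$. If $y\in\mathcal P_{j+1}$ and $|x-y|\le\varepsilon$, then*
$$\|p_{j+1}-T_{Z_j}p_j-p_*(x)\mathcal N_j^x\|_{\{y\}}\le\delta N^{-c},$$
*and every cube $U\ni y$ of side $\delta^{1/m}r$ satisfies $\nu_j(U)=\rho(x)|U|(1+O(\varepsilon))$.*

On $\mathcal G$, apply Lemma 1(i) to the actual normalizing constants $Z_j$, and put
$$\phi_j=\frac{p_j}{\bar p_j}-1,\qquad \mathcal E_j=\frac{(p_{j+1}-T_{Z_j}p_j)+(T_{Z_j}\bar p_j-\bar p_{j+1})}{\bar p_{j+1}}.$$
Then $\phi_0=0$, $\|\phi_j\|_{\mathcal P_0}\le C$ and $\|\mathcal E_j\|_{\mathcal P_1}\le C\delta$.

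We have $\phi_{j+1}=(T_{Z_j}p_j-T_{Z_j}\bar p_j)/\bar p_{j+1}+\mathcal E_j$. Expand the first term by Lemma 1(ii) and freeze its coefficients at $x$. Convolution with $\zeta_h$ turns a uniform bound into a bound in $\|\cdot\|$. Thus, for $y\in\mathcal P_1$ and with $Z_{-1}=1$,
$$\|\phi_{j+1}-A_x\phi_j-\mathcal E_j\|_{\{y\}}\le C[\phi_j]_y\big([\phi_j]_y+r+|x-y|+|Z_j-1|+|Z_{j-1}-1|\big). \tag{4.1}$$

Lemma 1(ii) also gives $|w[p_j](x)-1|\le C([\phi_j]_x+r)$ on $\mathcal P_1$, and $w[p_j]$ is bounded everywhere. By Lemma 2(ii), for every $n\ge1$,
$$|Z_j-1|+\mathcal W_1(\hat\xi^{[j]},\xi)\le C\Big(nr+\delta+\int_{\mathcal P_n}[\phi_j]_x\,dx\Big). \tag{4.2}$$

Finally, write the kernel of $A_x^n$ as $r^{-m}K_n(\cdot/r)$. For $n\ge1$, the function $K_n$ is supported in $B(0,C_1n)$ and $\|K_n\|_2=s_n(x)\le C\Lambda^n$. By Cauchy–Schwarz,
$$\|A_x^n\phi\|_{\{y\}}\le C(n+1)^{m/2}\Lambda^n\,\|\phi\|_{B(y,C_1nr)}. \tag{4.3}$$

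**Lemma 3.** *Let $\lambda\ge1$ and $\lambda>\Lambda$. There is $c>0$ such that on $\mathcal G$, whenever $(j+1)r+\lambda^j\delta\le c$,*
$$\|\phi_j\|_{\mathcal P_j}\le C\lambda^j\delta,\qquad |Z_j-1|+\mathcal W_1(\hat\xi^{[j]},\xi)\le C\big((j+1)r+\lambda^j\delta\big).$$

*Proof.* Let $e_j=\|\phi_j\|_{\mathcal P_j}$ and $e_{-1}=0$. For $x\in\mathcal P_j$, iterate (4.1) with the coefficients frozen at $x$. By (4.2) and (4.3),
$$e_j\le C\sum_{i<j}(j-i)^{m/2}\Lambda^{j-i}\Big(\delta+e_i\big(e_i+e_{i-1}+jr+\delta\big)\Big).$$
Suppose that $e_i\le C_2\lambda^i\delta$ for $i<j$. Since $\sum_n n^{m/2}(\Lambda/\lambda)^n<\infty$,
$$e_j\le C'\lambda^j\delta\,\big(1+C_2(2C_2\lambda^j\delta+jr+\delta)\big),$$
with $C'$ independent of $C_2$. Taking $C_2=2C'$ and then $c$ small closes the induction. The second assertion follows from (4.2). ∎

### 4.2 Growth of the noise

Assume in this subsection that $\Lambda>1$.

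**Lemma 4.** *(i) For $t\ge1$, $c\,t^{-m/2}\Lambda^t\le\bar s_t\le C\Lambda^t$ and $\bar s_{t+1}\le\Lambda\bar s_t$.*

*(ii) For fixed $\lambda_1\in(1,\Lambda)$ and $0\le n\le t$, $\bar s_n\le C\lambda_1^{n-t}\bar s_t$.*

*(iii) For large $t$, $s_t(x)\ge c\,\bar s_t$ on some ball in $\mathcal P$ of radius $c/t$.*

*Proof.* The upper bounds in (i) follow from $|\mathsf A_x|\le\Lambda$ and $\hat\zeta\in L^2$. For the lower bound, take a maximizing pair $(x,\omega)$. On $B(\omega,c/t)$ we have $|\mathsf A_x|\ge\Lambda(1-1/(2t))$, and we integrate over this ball.

For (ii) with $n\ge1$, split the integral according to whether $|\mathsf A_x|>\lambda_1$:
$$s_n(x)^2\le\lambda_1^{2(n-t)}s_t(x)^2+\lambda_1^{2(n-1)}s_1(x)^2.$$
Now use $\lambda_1^t\le C\bar s_t$, which also covers $n=0$.

For (iii), let $x'$ maximize $s_t$. Frequencies with $|\mathsf A_{x'}|<1$ contribute $O(1)$ to $\bar s_t^2$. The others lie in a fixed bounded set and satisfy $|\mathsf A_x|\ge(1-C|x-x'|)|\mathsf A_{x'}|$. Hence $s_t(x)\ge c\,\bar s_t$ on $B(x',1/t)\cap\mathcal P$, which contains a ball of radius $c/t$. ∎

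Let $\sigma\in(0,1)$ be a constant, to be chosen at the end. Until then the constants $c,C$ do not depend on $\sigma$, although the required size of $N$ may. Let $t$ be the first integer with $\bar s_t\ge\sigma\sqrt k$. By Lemma 4(i), $t$ satisfies (3.1), and
$$\sigma\le\bar s_t/\sqrt k\le\Lambda\sigma,\qquad t\le C\ell,\qquad \Lambda^t\delta\le C\ell^{(m+1)/2}. \tag{4.4}$$
Fix $\lambda\in(\sqrt\Lambda,\Lambda)$ so close to $\Lambda$ that
$$(\Lambda/\lambda)^t\le\varepsilon^{-1/2}. \tag{4.5}$$

Only the earliest noise will matter. Let $j_1=O(\log\ell)$ be the least integer with $\Lambda^{j_1}\ge\ell^{m+3}$. By Lemmas 1(i) and 3, the hypotheses of Lemma 2(iii) hold on $\mathcal G$ for all iterations before $j_1$. Consequently,
$$\|\mathcal E_i-\mathcal N_i^x\|_{\{y\}}\le\delta N^{-c}\qquad(i<j_1,\ y\in\mathcal P_{i+1},\ |x-y|\le\varepsilon). \tag{4.6}$$

Define the linear approximation
$$\psi_j^x=\sum_{i<\min(j,j_1)}A_x^{j-1-i}\mathcal N_i^x.$$
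In this definition, replace $\Delta_i$ by zero if $p_i$ violates the bounds of Lemma 2(i), and replace $\Delta_i'$ by zero if $\nu_i$ or $Z_i$ does. This preserves conditional centering and changes nothing on $\mathcal G$.

The field $\psi_t^x$ need not be small at all locations simultaneously. We therefore control it on the region that can influence one given point. Put
$$U_j^x=B\big(x,C_1(t-j+1)r\big),\qquad M(x)=\frac1\ell+\max_{j\le t}\lambda^{t-j}\|\psi_j^x\|_{U_j^x},\qquad \bar M=\int_{\mathcal P}M(x)\,dx.$$
Also let $H(x)=Q_{E_x}(\psi_t^x)(x)$.

**Lemma 5.** *Uniformly in $x\in\mathcal P$, $\mathbf E\,(M(x)+\bar M)^3\le C\sigma^3$. Uniformly in $x\in\mathcal P_{t+2}$,*
$$\frac{c\,s_t(x)^2}{k}-o(1)\ \le\ \mathbf E\,H(x)\ \le\ \frac{Cj_1\max\{1,\Lambda(x)\}^{2t}}{k}+o(1). \tag{4.7}$$

*Proof.* For $e=0,1,2$, each component of $r^e\nabla^eA_x^n\mathcal N_i^x(y)$ has the form $\Delta_ig+\Delta_i'g'$. Here $g=r^{-m}\tilde g((y-\cdot)/r)$, where $\tilde g$ is the convolution of $K_n$ with a bounded function of bounded support, and likewise for $g'$. For $n=0$, $K_0$ is the unit point mass. By Cauchy–Schwarz,
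$$\sum_U\sup_U\tilde g^2\le Cs_n(x)^2, \tag{4.8}$$
where $U$ ranges over the unit lattice cubes.

Both sampling laws give mass at most $Cr^m=Ck/N$ to a cube of side $r$. Rosenthal's inequality (Rosenthal, 1970) states that independent centered variables satisfy
$$\mathbf E\Big|\sum Y_i\Big|^p\le C_p\Big[\Big(\sum\mathbf EY_i^2\Big)^{p/2}+\sum\mathbf E|Y_i|^p\Big]\qquad(p\ge2).$$
Applied conditionally with $p=m+2$, it bounds the $L^p$ norms of $\Delta_ig$ and $\Delta_i'g'$ by $Cs_n(x)/\sqrt k$.

Choose $\lambda_1\in(\lambda,\Lambda)$ and sum over $i$, using Lemma 4(ii) and (4.4). This shows that $r^e\nabla^e\psi_j^x(y)$ has $L^p$ norm at most $C\sigma\lambda_1^{j-t}$. Cover $U_j^x$ by $C(t-j+1)^m$ cubes of side $r$, and use the Sobolev embedding $W^{2,p}\subset C^1$ on each. Then
$$\big(\mathbf E\|\psi_j^x\|_{U_j^x}^p\big)^{1/p}\le C\sigma(t-j+1)\lambda_1^{j-t}.$$
Multiplying by $\lambda^{t-j}$ and summing over $j$ bounds the $L^p$ norm of $M(x)$ by $C\sigma$. Minkowski's inequality gives the same bound for $\bar M$. Since $p\ge3$, the first assertion follows.

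For (4.7), expand both factors of $H(x)$ into the contributions of the $\Delta_i$ and $\Delta_i'$. Distinct contributions are uncorrelated. Let $n=t-1-i$. For two test functions of the kind above, on $\mathcal G$ the conditional covariance of $\Delta_ig_1$ and $\Delta_ig_2$ is
$$\frac{P_i(g_1g_2)-P_ig_1\,P_ig_2}{N}=\frac{p_i^\circ(x)}{k}\int\tilde g_1\tilde g_2+O\Big(N^{-c}\,\frac{s_n(x)^2}{k}\Big).$$
Indeed, $p_i=p_i^\circ(x)+O(\varepsilon)$ on their supports, and $|P_ig|\le C\ell^{m/2}s_n(x)$.

The same formula holds for $\Delta_i'$, with $\rho(x)$ in place of $p_i^\circ(x)$. To see this, take Riemann sums over the small cubes of Lemma 2(iii), noting that $\nabla\tilde g_1$ and $\nabla\tilde g_2$ also satisfy (4.8). Off $\mathcal G$, the conditional covariances are still $O(s_n(x)^2/k)=O(1)$. Plancherel's theorem now gives
$$\mathbf E\,H(x)=\frac1k\sum_{i<j_1}\int \mathsf B(E_x\omega)\big(\mathsf S(E_x\omega)-1\big)\,\mathsf A_x(\omega)^{2(t-1-i)}\,a(x)^2\hat\zeta(\tau\omega)^2\,v_i(\omega)\,\frac{d\omega}{(2\pi)^m}+o(1), \tag{4.9}$$
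where
$$v_i(\omega)=\frac1{\rho(x)}+\frac{\big(1-\mathsf B(E[p_i^\circ](x)\,\omega)\big)^2}{p_i^\circ(x)}\in[c,C].$$
The upper bound in (4.7) follows at once.

For the lower bound, frequencies with $|\mathsf A_x|\le\lambda$ contribute $O(j_1\lambda^{2t}/k)=o(1)$, both to (4.9) and to $s_t(x)^2/k$. At every other frequency, (2.1) forces $\mathsf B(E_x\omega)\le1-\lambda<0$.

The set $\{\mathsf B\le1-\lambda\}$ is compact, and $\mathsf S<1$ on it. For $m\ge2$ this holds because $\mathsf S(u)=1$ only at $u=0$. For $m=1$, the equality $\cos u=1$ with $u\ne0$ implies $\mathsf B(u)=0$. Hence $\mathsf B\,(\mathsf S-1)\ge c$ on this set.

All the remaining integrands in (4.9) are therefore nonnegative. Since $a^2\hat\zeta^2\ge\mathsf A_x^2/4$, the one with $i=0$ is at least $c\,\mathsf A_x^{2t}$. This proves the lower bound. ∎

**Lemma 6.** *On $\mathcal G$, for $x\in\mathcal P_{t+2}$ and $M_*=M(x)+\bar M$,*
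$$[\phi_t]_x\le CM_*,\qquad [\phi_t-\psi_t^x]_x\le CM_*^2,\qquad |Z_{t-1}-1|\le CM_*.$$

*Proof.* Put $M_j(x)=\lambda^{j-t}M(x)$ and $\bar M_j=\lambda^{j-t}\bar M$. Let $\theta\in(0,1)$ be a small constant, and suppose first that $\bar M\le\theta^2$. We claim that, for $j\le t$ and $x\in\mathcal P_{t+2}$ with $M_j(x)\le\theta$,
$$\|\phi_j-\psi_j^x\|_{U_j^x}\le C_3M_j(x)\Big(M_j(x)+\frac{\bar M_j}{\theta}+\frac1\ell\Big)\le M_j(x), \tag{4.10}$$
where $C_3\ge1$ does not depend on $\theta$. The second inequality holds for large $N$ if we take $\theta=1/(3C_3)$.

We use induction on $j$, simultaneously for all $x$. The case $j=0$ is trivial. Let $i<j$ and $x'\in\mathcal P_{t+2}$. Either $M_i(x')>\theta$, or the induction hypothesis gives $\|\phi_i\|_{U_i^{x'}}\le2M_i(x')$. Since $\|\phi_i\|_{\mathcal P_0}\le C$, in both cases $[\phi_i]_{x'}\le CM_i(x')/\theta$. By (4.2),
$$|Z_i-1|\le C\bar M_i/\theta+\varepsilon. \tag{4.11}$$

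Now fix $x$ with $M_j(x)\le\theta$, and omit it from the notation for $M_i$. On $U_{i+1}^x$, the right side of (4.1) at time $i$ is at most
$$CM_i\big(M_i+\bar M_i/\theta+\varepsilon\big).$$
Iterate (4.1), subtract $\psi_j^x$, and apply (4.3). There are three contributions.

- The quadratic terms total at most $CM_j(M_j+\bar M_j/\theta)$, because $\Lambda<\lambda^2$.
- The terms containing $\varepsilon$ total at most $C\varepsilon\ell^{1+m/2}(\Lambda/\lambda)^tM_j\le M_j/\ell$, by (4.5).
- The remaining terms are $\mathcal E_i-\mathcal N_i^x$ for $i<j_1$ and $\mathcal E_i$ for $i\ge j_1$. By (4.4) and (4.6), they total at most
$$C\ell^{m/2}\delta\Lambda^j\big(N^{-c}+\Lambda^{-j_1}\big)\le\ell^{-2}\lambda^{j-t}\le M_j/\ell.$$

This proves (4.10).

If $M_*\le\theta^2$, the lemma follows from (4.10), (4.11) and $M(x)\ge1/\ell\ge\varepsilon$. If $M_*>\theta^2$, it follows from the bounds $[\phi_t]_x\le C$, $Z_{t-1}\le C$ and $[\psi_t^x]_x\le M(x)$. ∎

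### 4.3 Proofs of the main results

*Proof of Proposition 2.* Let $\bar E=E[\bar p_t]$. This matrix field has a bounded Lipschitz constant, and $|\bar E(x)-E_x|\le C(|Z_{t-1}-1|+r)$. By Lemmas 1(ii) and 6, on $\mathcal G$ and for $x\in\mathcal P_{t+2}$,
$$w[p_t](x)=1+(\phi_t-\mathcal B_{\bar E(x)}\phi_t)(x)+H(x)+O\big((M(x)+\bar M)^3+r\big). \tag{4.12}$$

Let $\chi\ge0$ be deterministic and supported in $\mathcal P_{t+2}$, with $\xi\chi=1$ and $\|\chi\|_{\rm BL}\le C\ell^{m+1}$. For $|u|\le1$, the change of variables $x\mapsto x+r\bar E(x)u$ has Jacobian $1+O(r)$. Since $\phi_t$ is bounded, the linear term of (4.12) integrates against $\chi\rho$ to $O(r\|\chi\|_{\rm BL})=o(1)$. Lemmas 2(ii) and 5 then give
$$\mathbf E\,\nu_t\chi=1+\int\chi(x)\rho(x)\,\mathbf E\,H(x)\,dx+O(\sigma^3)+o(1). \tag{4.13}$$
The complement of $\mathcal G$ contributes $o(1)$ here, because $Z_t\le C$ and $|H|\le2M^2$ always hold.

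Apply (4.13) to two functions. Let $\chi_1$ be supported in the ball of radius $l_t/2$ concentric with the ball in the hypothesis, with $\|\chi_1\|_{\rm BL}\le Cl_t^{-m-1}$. Its support lies in $\mathcal P_{t+2}$ because $l_t\ge c/\ell$. On that support, $\mathbf EH\ge c\sigma^2-o(1)$ by (4.4) and (4.7).

Since $\Lambda(\cdot)$ is continuous and not constant, there is a fixed closed ball in the interior of $\mathcal P$ on which its maximum is less than $\Lambda$. Let $\chi_2$ be a fixed function supported there. On that ball, $\mathbf EH=o(1)$. Hence
$$\mathbf E\,\nu_t(\chi_1-\chi_2)\ge c\sigma^2-C\sigma^3-o(1).$$
Choose $\sigma$ so small that the right side is bounded below by a positive constant for large $N$.

Finally, $\xi(\chi_1-\chi_2)=0$. On $\mathcal G$, Lemma 2(ii) therefore gives
$$\nu_t(\chi_1-\chi_2)=Z_t\,\big(\hat\xi^{[t]}-\xi-\Delta_t'\big)(\chi_1-\chi_2)\le Cl_t^{-m-1}\,\mathcal W_1(\hat\xi^{[t]},\xi)+o(1).$$
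Taking expectations proves the proposition. ∎

*Proof of Theorem 1.* If $(j+1)r+\lambda^j\delta$ is below the constant of Lemma 3, part (i) follows from that lemma and $\mathbf P(\mathcal G^c)\le N^{-5}$. Otherwise it holds because $\mathcal W_1$ is bounded. Part (ii) follows from Proposition 2 and Lemma 4(iii). ∎

*Proof of Proposition 1.* Under B2, $\hat\zeta(\omega)=\Omega(|\omega|)$, where $\Omega=\Omega_\gamma$ and $\gamma=m/2+\kappa$. We first show that
$$|\Omega(s)|\ge\tfrac12\quad\Longrightarrow\quad\Omega(s)>0\ \text{ and }\ \Omega'<0\text{ on }(0,s]. \tag{4.14}$$
The function $\Omega$ is the characteristic function of the symmetric unimodal density proportional to $(1-y^2)_+^{\gamma-1/2}$. It is thus a mixture of functions $\sin(sy)/(sy)$, and so $\Omega\ge-1/\pi$.

It also solves $\Omega''+(2\gamma+1)\Omega'/s+\Omega=0$. Hence it decreases until its first positive critical point $s_0$, and $\Omega(s_0)\le0$. Since $\Omega^2+\Omega'^2$ is nonincreasing, $|\Omega|\le|\Omega(s_0)|<1/2$ beyond $s_0$. This proves (4.14).

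If $|\mathsf A_x(\omega)|\ge1$, then $\omega\ne0$ and $|\hat\zeta(\tau\omega)|\ge1/2$. By (4.14), if $\Lambda\ge1$ at some $\tau$, then $\Lambda>1$ at every smaller $\tau$.

As $\tau\to\infty$ we have $\Lambda\to0$, since $1-\mathsf B$ vanishes at the origin and $\hat\zeta$ vanishes at infinity. For every $\tau>0$, $\Lambda$ is strictly less than $(1+\beta_m)\max a$, and it tends to this value as $\tau\to0$. That value exceeds $1$ exactly when $(1-q)\beta_m\max\rho>q$. In that case take $\tau_c=\sup\{\tau:\Lambda\ge1\}$. ∎

*Proof of Theorem 2.* Here $\mu=1/L$ and $G=\operatorname{diag}(L^2\rho^2,1,\dots,1)$, and $\xi$ has density $\rho(x_1)$. Thus
$$E_x=R_\rho\operatorname{diag}\big((L\rho)^{-1},1,\dots,1\big),\qquad R_\rho=\Big(\frac{La}{(1-q)\Gamma_m}\Big)^{1/m}.$$
Regard $a$ and $R_\rho$ as functions of the value $\rho\in[\rho_-,\rho_+]$, where $\rho_-$ and $\rho_+$ are the extreme values of the density. Both have positive derivative. In the variable $u=E_x\omega$, the symbol is
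$$F(\rho,u)=a\ \Omega\Big(\frac{\tau\,|(L\rho u_1,u_2,\dots,u_m)|}{R_\rho}\Big)\big(1-\mathsf B(u)\big).$$

Let $\tau<\tau_c$, so that $\max|F|=\Lambda>1$. At a maximizer of $|F|$, (4.14) applies and $F>0$. Also $u_1=0$ there. Otherwise, since $L\rho>1$, replacing $u$ by $(0,|u|,0,\dots,0)$ would decrease the argument of $\Omega$ and leave $\mathsf B(u)$ unchanged. With $u_1=0$, the monotonicity of $a$ and $R_\rho$ gives $\partial_\rho F>0$ at the maximizer.

The function $F$ tends to zero uniformly as $|u|\to\infty$. By compactness, there is $\lambda_2\in(1,\Lambda)$ such that $F>0$ and $\partial_\rho F>0$ wherever $|F|\ge\lambda_2$. Therefore
$$|F(\rho,u)|\ge\lambda_2\quad\Longrightarrow\quad|F(\rho,u)|\le F(\rho_+,u),$$
with strict inequality when $\rho<\rho_+$. In particular, $\Lambda(\cdot)$ is not constant.

Let $x_+$ be any point at which the density equals $\rho_+$. Changing variables in the definition of $s_t$ gives
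$$\bar s_t^2\le Cs_t(x_+)^2+C\lambda_2^{2t}.$$
By Lemma 4(i), $\lambda_2^t=o(\bar s_t)$, so $s_t(x_+)\ge c\,\bar s_t$ for large $t$. The set of such points $x_+$ contains a fixed ball. Proposition 2 applies with $l_t$ constant and gives the lower bound.

For the last assertion, choose $u$ with $u_1=0$ and $\mathsf B(u)=-\beta_m$. For each fixed $\tau$, as $L\to\infty$, $F(\rho_+,u)\to(1+\beta_m)\max a>1$. Hence $\tau_c\to\infty$. ∎

## 5 Examples

**Example 1 (Recommended mixing weights).** RZQ suggest taking $q$ between $1/10$ and $1/2$, and they use $q=1/10$ in their experiments. The table gives rounded values of $q/((1-q)\beta_m)$. A critical bandwidth exists exactly when $\max\rho$ exceeds this value. For a uniform target, $\max\rho$ is the ratio of the largest Jacobian to the average Jacobian.

| $m$ | $\beta_m$ | $q=1/10$ | $q=1/2$ |
|---|---|---|---|
| 1 | 0.217 | 0.51 | 4.6 |
| 2 | 0.132 | 0.84 | 7.6 |
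| 3 | 0.086 | 1.29 | 11.6 |

Since $\max\rho\ge1$, every model satisfying B1 with $m\le2$ has a critical bandwidth when $q=1/10$. Moreover, $\Lambda(x)\to(1+\beta_m)a(x)$ as $\tau\to0$. So Theorem 1(ii) applies to such a model for all sufficiently small $\tau$ whenever $\rho$ is not constant, that is, whenever uniform sampling of the parameters does not already give the target.

**Example 2 (The regularity assumptions of RZQ).** The models of Theorem 2 are diffeomorphisms onto boxes, and they satisfy assumptions A1 and A3–A5 of RZQ. If $\rho$ is constant near $0$ and $1$, the normal derivative of $J$ vanishes on every face. Assumption A2 of RZQ, as written, asks the tangential derivatives to vanish as well.

This can also be arranged. The proof of Theorem 2 uses $f$ only through B1 and the metric $G=\operatorname{diag}(L^2\rho^2,1,\dots,1)$. We may therefore take a density $\rho$ on $\mathcal P$ that is constant near the boundary and attains a sufficiently large maximum on a ball. Extend the metric periodically to a torus. Every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space (Nash, 1956). Taking the torus larger than $\mathcal P$, with the metric constant outside $\mathcal P$, and restricting the embedding gives a model that satisfies A2 and the conclusion of Theorem 2.

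## A Appendix

By B1, $f$ is bi-Lipschitz. Hence $B(x,cR)\cap\mathcal P\subset D(x,R)\subset B(x,CR)$.

Extend $f$ smoothly to a neighborhood of $\mathcal P$, and put $V(x,z)=\int_0^1Df(x+sz)\,ds$. Then $|f(x+z)-f(x)|=|u|$ for $u=(V^TV)^{1/2}z$. Inverting $z\mapsto u$ near the origin gives a chart $x+z=\Theta_x(u)$, jointly smooth in $x$ and $u$, with
$$\Theta_x(u)=x+G(x)^{-1/2}u+O(|u|^2),\qquad |\det D\Theta_x(u)|=1/J(x)+O(|u|).$$
For $R\le Cr$ and $x$ at a sufficiently large multiple of $r$ from the boundary,
$$\int_{D(x,R)}p=\int_{|u|\le R}p^x(u)\,du,\qquad p^x=(p\circ\Theta_x)\,|\det D\Theta_x|. \tag{A.1}$$
In particular, with $R=R[p](x)$ and $w=w[p](x)$,
$$\frac1w=\frac{J(x)}{p(x)}\cdot\frac1{\Gamma_m}\int_{|u|\le1}p^x(Ru)\,du,\qquad R=r\Big(\frac{wJ(x)}{\Gamma_mp(x)}\Big)^{1/m}. \tag{A.2}$$

### A.1 Proof of Lemma 1

(i) Let $p$ and $p'$ range over a family that is bounded in every $C^s$ and bounded below by a positive constant. Insert
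$$p^x(Ru)=p^x(0)+R\int_0^1u\cdot\nabla p^x(vRu)\,dv$$
in (A.2). Since $p^x(0)=p(x)/J(x)$, the equation becomes
$$1/w=1+r\,\Phi_p(x,w).$$
Here $\Phi_p$ involves only $p$ and its first derivatives. It is bounded in every $C^s$, uniformly in $r$ and for $w\in[1/2,2]$, and $\|\Phi_p-\Phi_{p'}\|_{C^s}\le C_s\|p-p'\|_{C^{s+1}}$. Implicit differentiation gives
$$\|w[p]-1\|_{C^s}\le C_sr,\qquad \|w[p]-w[p']\|_{C^s}\le C_sr\,\|p-p'\|_{C^{s+1}}.$$
The norms on the left are taken on a domain smaller by $O(r)$. Thus $T_Z$ maps such families to such families, and
$$T_Zp=q+(1-q)\rho/Z+O(r),\qquad \|T_Zp-T_Zp'\|_{C^s}\le C_sr\,\|p-p'\|_{C^{s+1}}.$$

Fix an integer $n_0\ge m/(1-\alpha)$, so that $r^{n_0}\le C/N$. For $j\ge1$ define
$$\bar p_j=T_{Z_{j-1}}\cdots T_{Z_{\max(j-n_0,0)}}\,p_0.$$
For $j<n_0$, we have $\bar p_{j+1}=T_{Z_j}\bar p_j$. For $j\ge n_0$, these two functions arise by applying the same $n_0$ maps to $p_0$ and to $T_{Z_{j-n_0}}p_0$. They therefore differ by $O(r^{n_0})$ in $C^1$. The other assertions follow from the displayed bounds.

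(ii) Equation (A.2) gives $w[\bar p](x)=1+O(r)$. Put $e=[\phi]_x$ and $v=(R[p](x)/R[\bar p](x))^m\in[c,C]$. Subtract the equations defining the two radii, divide by $r^m$, and use (A.1) in polar coordinates:
$$0=(v-1)(1+O(r))+\int_0^v\mathcal S_{s^{1/m}E}\,\phi(x)\,ds+O(re).$$
Hence $v-1=O(e)$, and the integral equals
$$\mathcal B_E\phi(x)+(v-1)\mathcal S_E\phi(x)+O\big(e(v-1)^2\big).$$
It follows that, at $x$,
$$v=1-\mathcal B_E\phi+\mathcal B_E\phi\cdot\mathcal S_E\phi+O(e^3+re).$$
Substitute this in the identity $w[p]=w[\bar p]\,(1+\phi)\,v$. ∎

### A.2 Proof of Lemma 2

We use two standard facts about the empirical distribution $\hat P$ of $N$ independent draws from a law $P$. Each holds with probability at least $1-N^{-10}$.

**(F1)** Simultaneously for all sets $U$ in a class of fixed finite VC dimension,
$$|\hat P(U)-P(U)|\le C\big(\sqrt{P(U)\ell/N}+\ell/N\big).$$
This is the relative Vapnik–Chervonenkis inequality; see Boucheron et al. (2005, Section 5.1). If $P(U)\le\theta r^m$, the bound is $Cr^m(\delta\sqrt\theta+\delta^2)$. We use the class of cubes, ellipsoids, preimages under $f$ of open or closed balls, and differences of two such sets.

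**(F2)** Consider a family of functions that has an $N^{-2}$-net of size $N^C$ in the uniform norm. Suppose that each member is bounded by $\theta r^{-m}$, where $\theta\ge1/N$, and vanishes off a set of probability at most $Cr^m$. Then $|\hat Pg-Pg|\le C\theta\delta$ for every member $g$. This follows from Bernstein's inequality and a union bound.

We apply these facts and Hoeffding's inequality a bounded number of times per iteration, conditionally on the preceding draws. The event $\mathcal G$ is that all the applications with $j\le N$ succeed. Below we often omit the index $j$.

*The bound on $Z_j$, and part (i).* No point lies in $k$ of the sets $D(X_i,\hat R(X_i)/3)$ with $\hat R(X_i)>0$. Indeed, among the sets containing a given point, take the one with the largest radius, say with center $X_i$. All their centers lie in $D(X_i,2\hat R(X_i)/3)$, which contains fewer than $k$ sample points.

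Each of these sets has volume at least $c\hat R(X_i)^m$. Therefore, for every $U$,
$$\nu_j(U)\le\frac Ck\sum_{X_i\in U}\hat R(X_i)^m\le C\,\Big|\bigcup_{X_i\in U}D\big(X_i,\hat R(X_i)/3\big)\Big|. \tag{A.3}$$
In particular, $Z_j\le C$ always.

Assume inductively that $p_j\ge c_0=\min\{q,\min p_0\}$. By (F1), $\hat R\le Cr$ everywhere. Then (A.3) gives $\nu_j(B(y,r))\le Cr^m$.

By Fubini's theorem, $\int P_j(D(x,\theta r))\,dx\le C\theta^mr^m$. For a small constant $\theta$, the set $U=\{x:P_j(D(x,\theta r))\le r^m/2\}$ thus has volume at least $1/2$. On $U$ we have $\hat R\ge\theta r$ by (F1), and $\hat P_j(U)\ge c_0/4$ by Hoeffding's inequality. Hence $Z_j\ge c$.

Applied to the resample, (F1) now gives $\hat\xi^{[j]}(B(y,r))\le Cr^m$. So the untruncated density in step 4 has norm $\|\cdot\|_{\mathcal P}$ at most a constant, which we take as $b_0$. This constant does not depend on any upper bound for $p_j$. The truncation is inactive and $p_{j+1}\ge q$, which closes the induction.

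*Part (ii).* Write $W=W[p_j]$, and let $z$ be a point at which (A.1) applies. The boundary of $D(z,\hat R(z))$ is $P_j$-null, so by (F1) it contains $O(\ell)$ sample points. Hence
$$P_j\big(D(z,\hat R(z))\big)-r^m=-\Delta\big(D(z,\hat R(z))\big)+O(r^m\delta^2).$$
By (A.1), the left side is $\Gamma_m(\hat R(z)^m-R[p_j](z)^m)\,\pi(z)$, where $\pi(z)\in[c,C]$ is an average of $p_j^z$ between the two radii. Thus
$$\hat W(z)-W(z)=-\frac{\mu(f(z))}{\pi(z)}\,r^{-m}\Delta\big(D(z,\hat R(z))\big)+O(\delta^2)=O(\delta). \tag{A.4}$$

On $\mathcal P_0$ we have the identity
$$p_{j+1}-T_{Z_j}p_j=(1-q)\,\zeta_h*\Big(\Delta'+\frac{W\Delta+(\hat W-W)\hat P}{Z_j}\Big). \tag{A.5}$$
Let $g_y$ be $\zeta_h(y-\cdot)$ or a component of $r\nabla\zeta_h(y-\cdot)$. By (F2), $\Delta'g_y$ and $\Delta(g_yW)$ are $O(\delta)$, uniformly in $y$. By (A.4) and (F1), so is $\hat P(g_y(\hat W-W))$. This proves the first assertion.

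Partition $\mathcal P$ into cubes of side $1/\lceil1/r\rceil$. The same argument gives
$$\Big|\nu_j(U)-\int_U\rho\,w[p_j]\Big|+|\Delta'(U)|\le C\delta r^m$$
for each cube $U\subset\mathcal P_0$. The other cubes have total mass $O(r)$ under each of the measures involved. Approximating $\chi$ by a constant on each cube proves the second assertion.

*Part (iii).* Write $p^\circ=p_j^\circ(x)$, $\rho=\rho(x)$ and $E=E[p_j^\circ](x)$. Consider points $z$ within distance $h+r$ of $y$. By (A.2), (A.4) and the hypothesis, each of $W(z)$, $\hat W(z)$ and $\mu(f(z))/\pi(z)$ equals $\rho/p^\circ+O(\varepsilon)$.

The ellipsoid $z+rEB(0,1)$ has volume $r^m/p^\circ$. Its symmetric difference with $D(z,\hat R(z))$ has volume $O(\varepsilon r^m)$. Applying (F1) in (A.4) gives
$$\hat W(z)-W(z)=-\frac{\rho}{(p^\circ)^2}\,\mathcal B_E\Delta(z)+O(\delta\sqrt\varepsilon).$$

Let $\theta=\delta^{1/m}$, and let $U$ be a cube of side $\theta r$ in this neighborhood. By (F1),
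$$\hat P(U)=p^\circ|U|\,(1+O(\varepsilon)).$$
Together with the estimate for $\hat W$, this proves the assertion about $\nu_j(U)$.

Again by (F1), $\mathcal B_E\Delta$ is $O(\delta)$ and varies by $O(\delta\sqrt\theta)$ over $U$. The function $g_y$ varies by $O(\theta r^{-m})$ over $U$. Summing over a partition into such cubes gives
$$\hat P\big(g_y(\hat W-W)\big)=-\frac{\rho}{p^\circ}\int g_y(z)\,\mathcal B_E\Delta(z)\,dz+O(\delta N^{-c}).$$

Finally, apply (F2) to the functions $g_y$ and $g_y\cdot\big(W-\rho(y)/p_j^\circ(y)\big)$. This gives
$$\Delta(g_yW)=\frac{\rho}{p^\circ}\,\Delta g_y+O(\delta\varepsilon).$$
Substitute the last two displays in (A.5), and use $Z_j=1+O(\varepsilon)$ and $(1-q)\rho=p_*(x)a(x)$. This yields the stated approximation by $p_*(x)\mathcal N_j^x$. ∎
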